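\documentclass{article}
\usepackage{amsmath,amsthm,amsfonts}

\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rk}{rk}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{algorithm}{Algorithm}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\begin{document}

\title{\bf Real Eigen-solving for Hessenberg Matrices Has the Arithmetic Exponent of Matrix Multiplication}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Once a matrix is in Hessenberg form, a determinant or a linear solve takes only quadratic time. We prove that this form does not lower the complexity exponent of real eigen-solving. For randomized algebraic computation trees over the reals, deciding whether a Hessenberg matrix of even size has a real eigenvalue has the same worst case exponent $\omega$ as matrix multiplication. The same holds for approximating, within $1/2$, a real eigenvalue of a Hessenberg matrix that has norm at most 3 and is known to have exactly two real eigenvalues. In this model we also determine the exponent of a problem posed by Pan: decreasing the rank of the subdiagonal blocks from 2 to 1 by a similarity transformation has exponent $\omega$, even if only the size and the characteristic polynomial must be preserved. Thus these problems have nearly quadratic algorithms if and only if $\omega=2$. For well conditioned Hessenberg eigenproblems with entries of logarithmic length we prove a Boolean counterpart: detecting a real eigenvalue is at least as hard as detecting a triangle in a graph.
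\end{abstract}

\section{Introduction}

Let $H=(h_{ij})$ be a real $n\times n$ Hessenberg matrix, that is,
\begin{equation}\label{eqhess}
h_{ij}=0\quad{\rm for}~i>j+1,
\end{equation}
and suppose that only its $r$ real eigenvalues are wanted. One can evaluate $\det(xI-H)$ or solve a linear system with the matrix $xI-H$ in $O(n^2)$ arithmetic operations. If $r=1$, then bisection approximates the real eigenvalue in $O(n^2)$ operations per bit. It is natural to hope for a nearly quadratic cost in general, or at least whenever $r$ is small.

Pan \cite[Section 5]{P14} proposed a way to this goal. His iteration $Y_{h+1}=(Y_h-Y_h^{-1})/2$ separates the real eigenvalues from the others in $k=O(b+d)$ steps, where $2^{-b}$ is the error tolerance and $2^{-d}$ is the distance from the nonreal eigenvalues to the real axis. The subdiagonal blocks of a Hessenberg matrix have rank at most 1, but every step can double this rank. Pan asked for a similarity transformation that brings the rank back from 2 to 1 in quadratic time, with the aim of real eigen-solving in $O(kn^2)$ operations after the initial reduction.

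We show that matrix multiplication is the obstacle both to this transformation and to its purpose. Let $\omega$ denote its exponent; a recent preprint \cite{O26} gives $\omega\le 9/4$. Our arithmetic model is the algebraic computation tree, with real constants, comparisons, square roots and random choices, and $T$ denotes the worst case cost.

In Theorem \ref{thmain} we prove that
\begin{equation}\label{eqmain}
T+n^2=\Omega(n^{\omega})
\end{equation}
for every algorithm that decides whether a Hessenberg matrix of even size $n$ has a real eigenvalue, or whether all its eigenvalues are real. The bound persists if the algorithm is told that $r=2$ and $||H||\le 3$ and only has to approximate one real eigenvalue within $1/2$. So the exponent is 2 for $r=1$ and is $\omega$ already for $r=2$. The bound also holds for computing the characteristic polynomial of a Hessenberg matrix and for testing Hurwitz stability of a complex Hessenberg matrix (Remark \ref{rechar}).

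In Theorem \ref{thrank} we prove (\ref{eqmain}) for Pan's problem and, more generally, for decreasing the rank of the subdiagonal blocks from $q$ to $q-1$, for any fixed $q\ge 2$. Here $T$ bounds the cost for all sizes up to $n$. The input may be assumed to have lower bandwidth $q$. The output may be any matrix that has the required ranks, the same size and the same characteristic polynomial, and the transformation itself need not be produced. Both theorems are sharp in the exponent, because the algorithm of Keller-Gehrig \cite{K85} for general matrices leads to the cost $n^{\omega+o(1)}$.

The hard inputs of Theorem \ref{thmain} come arbitrarily close to matrices with double eigenvalues, and so that theorem does not exclude cost bounds that grow with $d$. We address them in the Boolean model, with triangle detection in place of matrix multiplication. Algorithm \ref{algtri} turns a graph, in nearly quadratic time, into a Hessenberg matrix that has a real eigenvalue if and only if the graph has a triangle. The entries have $O(\log(n))$ bits, the eigenvector matrix has condition number $n^{O(1)}$, and $d=O(\log(n))$. Hence a real eigen-solver that uses $O(kn^2)$ operations of polylogarithmic precision on such inputs would detect triangles in nearly quadratic time. The classical bound for that task is $n^{\omega+o(1)}$ \cite{IR78}, and its optimality is a common hypothesis (see, e.g., \cite{NTV26}).

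Our proofs rest on three devices. First, a triangular similarity hides a product of three matrices in a Hessenberg matrix. The diagonal entries of the product decide which of its double eigenvalues split along the real axis. Second, an algorithm that notices this splitting must compute quantities whose leading monomials involve many of these entries. A logarithmic combination of such quantities tends to a function whose cubic Taylor term is a matrix product. Third, for rank reduction we compare the cubic Taylor terms of the input and the output. The values of the characteristic polynomial at $w$ points encode a matrix product of inner dimension $qw$ if the lower bandwidth is $q$, but at most $(q-1)w$ if the subdiagonal blocks have rank $q-1$. Thus every rank reduction shrinks a matrix product by a constant factor, and we can repeat this step. Such a separate argument is needed because, by our first result, the output of rank reduction is itself a hard instance.

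The closest earlier lower bounds are for matrices without structure. Baur and Strassen \cite{BS83} proved that the determinant, and hence the characteristic polynomial, is as hard as matrix multiplication. B\"urgisser, Karpinski and Lickteig \cite{BKL91} obtained such bounds on computation trees for kernels, orthogonal bases and sparse representations, and Chen \cite{C26} recently did so for deterministic verification of a real matrix product. Musco et al.\ \cite{MNSUW} reduced triangle detection to accurate approximation of spectral sums. A reduction through the determinant is not available under (\ref{eqhess}), and we know of no earlier superquadratic lower bound, even a conditional one, for the eigenvalues of a Hessenberg matrix. The quadratic time reductions and QR algorithms of \cite{BR15}, \cite{GR16} and \cite{BDG18} use low rank on both sides of the diagonal. Our use of truncated Taylor expansions goes back to Strassen \cite{S73}, and cubic forms are related to $\omega$ in \cite{CHILO}. Following a computation near a point where many inequalities become tight is the method of \cite{R72}, \cite{L96} and \cite{GK97}. We pass to limits by means of the semicontinuity theorem of \cite{CHNVZ}.

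Throughout, $||\cdot||$ is the spectral norm, ${\bf e}_j$ is the $j$th coordinate vector, and $\tilde O$ hides factors polylogarithmic in $n$. The {\em subdiagonal blocks} of an $n\times n$ matrix are formed by its rows $i+1,\dots,n$ and columns $1,\dots,i$, for $0<i<n$. The largest of their ranks is its {\em subdiagonal rank}. A matrix has {\em lower bandwidth} $q$ if its entries $(i,j)$ vanish for $i>j+q$; then its subdiagonal rank is at most $q$.

\section{Some Basic Definitions and Results for Algebraic Computations}\label{s2}

\subsection{The Arithmetic Model}

\begin{definition}\label{defmodel}
An {\em algorithm using $T$ flops} is an algebraic computation tree over $\mathbb R$ of depth at most $T$ (cf.\ \cite[Chapter 4]{BCS97}). A node either performs one of the operations $+,-,\times,/,\sqrt{~}$ on inputs, real constants and earlier results, or branches three ways on the sign of such a quantity. A leaf outputs YES, NO, FAILURE, or a list of such quantities. Division by zero and the square root of a negative number lead to FAILURE. The tree may also read a random real vector $\xi$, whose distribution is arbitrary but independent of the input. On every admissible input the output must be correct with a probability at least $2/3$.
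\end{definition}

Fixing $\xi$ gives a deterministic tree. A different tree may be used for every input size.

\subsection{Cubic Forms and Their Asymptotic Rank}

For a cubic form $F$ over $\mathbb C$, let $\widehat F(x,y,z)$ be the coefficient of $\alpha\beta\gamma$ in $F(\alpha x+\beta y+\gamma z)$. This is a trilinear form, and we write
$$\rho(F)=\lim_{k\rightarrow\infty}\rk(\widehat F^{\otimes k})^{1/k}$$
for its asymptotic rank, where $\rk$ denotes tensor rank.

\begin{theorem}\label{thrho} ({\em Properties of the Asymptotic Rank}.)
(i) $\rho(F+G)\le\rho(F)+\rho(G)$. A linear substitution of the variables does not increase $\rho$. A product of three linear forms has $\rho\le 6$.
(ii) If the forms $F_j$ converge to $F$ coefficientwise and $\rho(F_j)\le R$ for all $j$, then $\rho(F)\le R$.
(iii) $m^{\omega}\le\rho(\tr(ABC))\le 6m^{\omega}$ for $m\times m$ matrices $A$, $B$, $C$ of independent variables.
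\end{theorem}

\begin{proof}
The map $F\mapsto\widehat F$ is linear, commutes with linear substitutions, and sends a product of three linear forms to a sum of six products. Asymptotic rank is monotone under restriction, and it is subadditive by the binomial expansion of tensor powers. This gives part (i). By \cite[Theorem 1.2]{CHNVZ}, the tensors of a fixed format with asymptotic rank at most $R$ form a Zariski closed set, which gives part (ii). For $F=\tr(ABC)$, the form $\widehat F$ is a sum of six copies of the matrix multiplication tensor and restricts to one of them. That tensor has asymptotic rank $m^\omega$ \cite[Chapter 15]{BCS97}.
\end{proof}

\subsection{The Cubic Part of a Computed Function}

For a function $g$ analytic at a point $x_0$, let $[g]_j$ denote the homogeneous part of degree $j$ of its Taylor series at $x_0$.

\begin{definition}
A {\em program of length $L$ at $x_0$} is a sequence of functions $g_i=\phi_i(\alpha_i)$, $i=1,\dots,L$, where $\alpha_i$ is an affine function of the variables and of $g_1,\dots,g_{i-1}$, and $\phi_i$ is a univariate function analytic at $\alpha_i(x_0)$. It {\em computes} all affine functions of the variables and of $g_1,\dots,g_L$. Complex coefficients are allowed.
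\end{definition}

Linear operations are free here. A product costs two steps, since $4ab=(a+b)^2-(a-b)^2$. A reciprocal, a square root, or a logarithm of a function that is nonzero at $x_0$ costs one step.

\begin{theorem}\label{thcomp} ({\em Composition with a Program}, cf.\ \cite{S73}, \cite{BS83}.)
Suppose that a program of length $L$ at $x_0$ computes all components of a map $y$, and that a function $G$ is analytic at $y(x_0)$. Then
$$\rho([G\circ y]_3)\le\rho([G]_3)+6L.$$
In particular, $\rho([g]_3)\le 6L$ for every computed function $g$.
\end{theorem}

\begin{proof}
Write $\ell_i=[\alpha_i]_1$ and let $\mathcal I$ be the ideal generated by $\ell_1^2,\dots,\ell_L^2$. With the derivatives taken at $\alpha_i(x_0)$, we have
$$[g_i]_2=\phi_i'[\alpha_i]_2+\tfrac12\phi_i''\ell_i^2,\qquad
[g_i]_3=\phi_i'[\alpha_i]_3+\phi_i''\ell_i[\alpha_i]_2+\tfrac16\phi_i'''\ell_i^3.$$
By induction, the quadratic and cubic parts of all computed functions lie in $\mathcal I$. Therefore the form
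$$[G\circ y]_3-[G]_3([y]_1)=G''([y]_1,[y]_2)+G'([y]_3)$$
lies in $\mathcal I$, and so it equals $\sum_i\ell_i^2\ell_i^*$ for some linear forms $\ell_i^*$. Apply part (i) of Theorem \ref{thrho}.
\end{proof}

\section{A Triple Matrix Product Inside a Hessenberg Matrix}\label{s3}

\subsection{A Family of Hessenberg Matrices}\label{sfam}

Fix a positive integer $m$ and write $N=2m+1$ and $n=2N$. Let $J$ be the $N\times N$ tridiagonal matrix with zeros on the diagonal and ones next to it. Its eigenvalues and orthonormal eigenvectors are
$$\lambda_j=2\cos\frac{j\pi}{N+1},\qquad
{\bf s}_j=\frac{1}{\sqrt{m+1}}\Big(\sin\frac{ij\pi}{N+1}\Big)_{i=1}^N,\qquad j=1,\dots,N.$$
Write $S=({\bf s}_1|\dots|{\bf s}_N)$ and $\sigma_j={\bf e}_1^T{\bf s}_j>0$. Then ${\bf e}_N^T{\bf s}_j=(-1)^{j+1}\sigma_j$. The $N\times m$ matrices $P=({\bf e}_1|\dots|{\bf e}_m)$ and $Q=({\bf e}_{m+2}|\dots|{\bf e}_N)$ satisfy
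\begin{equation}\label{eqpq}
Q^TP=0,\qquad Q^TJP=0.
\end{equation}

The parameters of our family are three $m\times m$ matrices $A$, $B$, $C$ and scalars $t_1,\dots,t_m$, $\kappa$, $\theta$. Write
$$X=I+PAQ^T,\quad Y=I+PCQ^T,\quad
\tau=\sum_{k=1}^m\frac{t_k}{\sigma_{2k}}{\bf s}_{2k}-\kappa\sum_{j~{\rm odd}}\frac{{\bf s}_j}{\sigma_j},$$
\begin{equation}\label{eqH}
W=QBP^T+{\bf e}_1\tau^TY^{-1},\qquad
H=\begin{pmatrix}X^{-1}JX&\theta W\\ \theta\,{\bf e}_1{\bf e}_N^T&YJY^{-1}\end{pmatrix}.
\end{equation}
Let $H^-$ be the same matrix with $-W$ in place of $W$. By (\ref{eqpq}) we have $X^{-1}=I-PAQ^T$, $Y^{-1}=I-PCQ^T$, and
\begin{equation}\label{eqlin}
\begin{split}
X^{-1}JX&=J+JPAQ^T-PAQ^TJ,\\
YJY^{-1}&=J-JPCQ^T+PCQ^TJ.
\end{split}
\end{equation}
The terms added to $J$ are strictly upper triangular and linear in $A$ and $C$. In particular, $H$ and $H^-$ are Hessenberg matrices.

For $k=1,\dots,m$ define
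\begin{equation}\label{eqf}
a_k=(Q+PA)^T{\bf s}_{2k},\quad c_k=(P^T+CQ^T){\bf s}_{2k},\quad f_k=t_k+a_k^TBc_k.
\end{equation}
The vectors $P^T{\bf s}_{2k}$ are the columns of the sine transform matrix
$$\Sigma=\frac{1}{\sqrt{m+1}}\Big(\sin\frac{ik\pi}{m+1}\Big)_{i,k=1}^m,\qquad \Sigma^2=I/2,$$
and the vectors $Q^T{\bf s}_{2k}$ are the columns of $\Sigma'=\Sigma\diag((-1)^k)_{k=1}^m$. Hence
\begin{equation}\label{eqac}
(a_1|\dots|a_m)=\Sigma'+A^T\Sigma,\qquad (c_1|\dots|c_m)=\Sigma+C\Sigma'.
\end{equation}
These affine maps are invertible. So we can prescribe the vectors $a_k$ and $c_k$ arbitrarily and use them as the parameters instead of $A$ and $C$.

\subsection{Splitting of the Double Eigenvalues}

For $\theta=0$ every $\lambda_j$ is a double eigenvalue of $H$. The signs of $f_1,\dots,f_m$ determine how these eigenvalues split for small positive $\theta$.

\begin{theorem}\label{thsplit} ({\em Real and Nonreal Pairs}.)
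There is an absolute constant $\nu>0$ with the following property. Suppose that the parameters are real, $K\ge n$, and for all $k$
$$||A||,||B||,||C||,|t_k|\le K,\qquad |f_k|\ge 1/K,\qquad 0<\theta\le K^{-\nu},$$
$$1+(1+||A||)\,||B||\,(1+||C||)\le\kappa\le K.$$
Let $\tilde H$ be a real matrix such that $||\tilde H-H||\le\theta^2$. Then
(i) its eigenvalues are simple and more than $2\theta^2$ apart, and it has an eigenvector matrix with condition number at most $K^{\nu}$.
(ii) For every $j$, exactly two of its eigenvalues lie within $\sqrt\theta$ of $\lambda_j$. Both are real if $j=2k$ and $f_k<0$, and both are nonreal otherwise.
(iii) The same holds for $H^-$ in place of $H$, with the words ``real'' and ``nonreal'' interchanged in part (ii).
\end{theorem}

\begin{proof}
We have $X{\bf e}_1=Y{\bf e}_1={\bf e}_1$ and ${\bf e}_N^TX={\bf e}_N^T$. So for $D=\diag(S^TX,S^TY^{-1})$ and $\Lambda=\diag(\lambda_j)$ we obtain
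$$DHD^{-1}=\begin{pmatrix}\Lambda&\theta G\\ \theta F&\Lambda\end{pmatrix},\qquad
G=S^TXWYS,\qquad F=S^T{\bf e}_1{\bf e}_N^TS,$$
where
$$XWY=(Q+PA)B(P^T+CQ^T)+{\bf e}_1\tau^T.$$
It follows that $F_{jj}=(-1)^{j+1}\sigma_j^2$, that $G_{2k,2k}=f_k$, and that $G_{jj}\le -1$ for odd $j$. Thus the nonzero number $\delta_j=\sqrt{G_{jj}F_{jj}}$ is real if $j=2k$ and $f_k<0$, and it is imaginary otherwise. The quantities $||D^{\pm1}||$, $||G||$, $||F||$, $1/|G_{jj}|$, $1/|F_{jj}|$ and $1/|\lambda_i-\lambda_j|$, $i\ne j$, are all at most $K^{O(1)}$. Here and below the implied constants are absolute, and we choose $\nu$ large compared to them.

Permute the coordinates to write the above matrix as $\Lambda_2+\theta V$, where $\Lambda_2=\diag(\lambda_jI_2)$ and $V$ has the $2\times2$ blocks
$V_{ij}=\left(\begin{smallmatrix}0&G_{ij}\\F_{ij}&0\end{smallmatrix}\right)$.
Let $L$ have the blocks $L_{ij}=V_{ij}/(\lambda_j-\lambda_i)$ for $i\ne j$ and $L_{jj}=0$. Then $V+\Lambda_2L-L\Lambda_2=\diag(V_{jj})$, and so
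$$||(I+\theta L)^{-1}(\Lambda_2+\theta V)(I+\theta L)-\Lambda_2-\theta\diag(V_{jj})||\le\theta^2K^{O(1)}.$$
The block $V_{jj}$ has the eigenvalues $\pm\delta_j$ and the eigenvectors $(G_{jj},\pm\delta_j)^T$. Consequently a similarity with condition number $K^{O(1)}$ turns $\tilde H$ into the diagonal matrix with the entries $\lambda_j\pm\theta\delta_j$, plus a matrix of norm at most $\theta^2K^{O(1)}$.

These $n$ entries are at least $\theta K^{-O(1)}$ apart. By the Gerschgorin theorem, each of the disjoint discs of a common radius $\theta^2K^{O(1)}$ around them contains exactly one eigenvalue. In the new coordinates the suitably normalized eigenvectors are within $\theta K^{O(1)}$ of the coordinate vectors. This proves part (i) and the first claim of part (ii). The spectrum of $\tilde H$ is closed under conjugation, and so a disc with a real center contains a real eigenvalue. A disc with a nonreal center is disjoint from its conjugate, which is another of our discs, and so it misses the real axis. This completes part (ii). For part (iii) replace $G$ by $-G$.
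\end{proof}

\section{The Complexity of Real Eigen-solving}\label{s4}

\subsection{The Arithmetic Bound and the Hard Inputs}\label{shard}

\begin{theorem}\label{thmain} ({\em Arithmetic Complexity of Real Eigen-solving}.)
There is a constant $c>0$ such that $T+n^2\ge cn^{\omega}$ for every even $n$ and every algorithm of Definition \ref{defmodel} that uses $T$ flops and solves one of the following problems for real $n\times n$ Hessenberg matrices of norm at most 3.
\begin{enumerate}
\item[(a)] Decide whether the matrix has a real eigenvalue.
\item[(b)] Decide whether all its eigenvalues are real.
\item[(c)] Given that it has exactly two real eigenvalues, both simple, approximate one of them within $1/2$.
\end{enumerate}
All three problems can be solved deterministically in $n^{\omega+o(1)}$ flops.
\end{theorem}

For the upper bound, compute the characteristic polynomial by the algorithm of \cite{K85}. Its Sturm sequence costs $O(n^2)$ flops. It gives the number of distinct roots and the number of those lying in each of the six unit intervals that cover $[-3,3]$.

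We prove the lower bound for $n=4m+2$. For $n=4m+4$ the same proof applies after appending a constant $2\times2$ diagonal block, namely a rotation by $\pi/2$ in cases (a) and (c) and the zero block in case (b). We use the matrix $H$ of (\ref{eqH}) in cases (a) and (c), and the matrix $H^-$ in case (b).

Let $y$ be the vector of all entries of $a_1,\dots,a_m$, $B$, $c_1,\dots,c_m$. Fix a real cube $\mathcal Y$ of such vectors on which $||A||,||B||,||C||\le1/5$. Set $\kappa=2$ and $t_k=f_k-a_k^TBc_k$. The entries of $H$ are now polynomials in $y$, $f=(f_1,\dots,f_m)$ and $\theta$, with real algebraic coefficients. Fix real numbers
$$\nu_1,\dots,\nu_m\in[3,4],\qquad \nu_0\ge4\nu,$$
that are linearly independent over $\mathbb Q$. For $y\in\mathcal Y$ and $\epsilon>0$, let $H_0(y,\epsilon)$ be the matrix obtained for $\theta=\epsilon^{\nu_0}$ and $f_k=\epsilon^{\nu_k}$, $k=1,\dots,m$. Let $H_k(y,\epsilon)$ be obtained by changing the sign of $f_k$ alone.

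For all sufficiently small $\epsilon$, uniformly in $y$, these matrices have norms at most 3 by (\ref{eqlin}), and Theorem \ref{thsplit} applies with $K=\epsilon^{-4}$. In cases (a) and (c), the matrix $H_0$ has no real eigenvalues, whereas $H_k$ has exactly two, which are simple and tend to $\lambda_{2k}$ as $\epsilon\rightarrow0$. In case (b), all eigenvalues of $H_0$ are real, whereas $H_k$ has a nonreal pair.

\subsection{Leading Monomials}\label{smon}

Fix a deterministic tree of depth at most $T$. Let $\mathbb F$ be the countable field generated by its constants and the real algebraic numbers. Fix a point $y_0\in\mathcal Y$ that is {\em generic}, meaning that its coordinates are algebraically independent over $\mathbb F$. Almost all points are generic. We join the inputs $H_0(y_0,\epsilon),\dots,H_m(y_0,\epsilon)$ into one complex family by writing
\begin{equation}\label{eqpar}
y=y_0+\epsilon\eta,\qquad f_k=\epsilon^{\nu_k}\exp(\zeta_k),\qquad\theta=\epsilon^{\nu_0},
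\end{equation}
where $(\eta,\zeta)$ ranges over the complex polydisc $\mathcal D=\{|\eta_i|<1,~|\zeta_k|<4\}$. The input $H_0$ corresponds to the origin, and $H_k$ to $\eta=0$, $\zeta=\pi\sqrt{-1}\,{\bf e}_k$.

Let $\mathcal A$ be the ring of functions that are continuous on $(0,\epsilon_0)\times\mathcal D$ for some $\epsilon_0>0$ and are holomorphic in $(\eta,\zeta)$. We identify two functions if they agree for all small $\epsilon$. For $\alpha=(\alpha_0,\dots,\alpha_m)\in\mathbb Q^{m+1}$ define the {\em monomial}
$$\mu_{\alpha}=\epsilon^{\alpha_0\nu_0+\cdots+\alpha_m\nu_m}\exp(\alpha_1\zeta_1+\cdots+\alpha_m\zeta_m).$$
We call the exponent of $\epsilon$ its {\em weight}. The weight determines $\alpha$, by the choice of $\nu_0,\dots,\nu_m$. Write $h\sim\gamma\mu_\alpha$ if $h/\mu_\alpha$ tends to a nonzero constant $\gamma$, uniformly on $\mathcal D$, as $\epsilon\rightarrow0$.

A nonzero polynomial in $\mathbb F[y,f,\theta]$ is a sum of monomials with coefficients in $\mathbb F[y]$, and none of the nonzero coefficients vanishes at $y_0$. Hence its term of the least weight dominates, and the polynomial is $\sim\gamma\mu_\alpha$ for some $\gamma$ and $\alpha$. In particular it is invertible in $\mathcal A$, and so $\mathcal A$ contains the field $\mathbb F(y,f,\theta)$. The next theorem takes care of the square roots.

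\begin{theorem}\label{thmon} ({\em Leading Monomials of Algebraic Functions}.)
If $h\in\mathcal A$ is algebraic over $\mathbb F(y,f,\theta)$, then either $h=0$ or $h\sim\gamma\mu_\alpha$ for some $\gamma$ and $\alpha$.
\end{theorem}

\begin{proof}
Let $h$ be a root of a nonzero polynomial $p(x)=\sum_jp_jx^j$ over $\mathbb F[y,f,\theta]$, and write $p_j\sim\gamma_j\mu^{(j)}$ for its nonzero coefficients. Form the Newton polygon, that is, the lower convex hull of the points $(j,{\rm weight~of~}\mu^{(j)})$. For an edge with end abscissas $j_1<j_2$, define the monomial $\mu=(\mu^{(j_1)}/\mu^{(j_2)})^{1/(j_2-j_1)}$. For the points on the edge, the monomials $\mu^{(j)}\mu^j$ have equal weights and therefore coincide. For the other points they have larger weights. Hence
$$p(\mu x)/(\mu^{(j_1)}\mu^{j_1})\longrightarrow\sum_{j~{\rm on~the~edge}}\gamma_jx^j$$
coefficientwise and uniformly on $\mathcal D$. By Rouch\'e's theorem, $j_2-j_1$ roots of $p$ have the form $(\gamma+o(1))\mu$, where $\gamma$ ranges over the nonzero roots of the limit. Distinct edges give monomials of distinct weights, and together they account for all nonzero roots of $p$.

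It follows that for a small $\delta>0$ and a sufficiently small $\epsilon_0$, the set $\{h=0\}$ and the finitely many sets $\{|h/\mu-\gamma|\le\delta\}$ are disjoint closed subsets that cover $(0,\epsilon_0)\times\mathcal D$. This domain is connected, and so it equals one of them. Letting $\delta$ decrease proves the theorem.
\end{proof}

Now follow the tree on the input $H_0(y_0,\epsilon)$. We claim that it takes the same path for all small $\epsilon$, and that every quantity on the path is the value at the origin of $\mathcal D$ of an algebraic element $h\in\mathcal A$. Indeed, argue by induction along the path. By Theorem \ref{thmon}, every quantity obtained so far is either 0 or $\sim\gamma\mu_\alpha$, where $\gamma$ is real because the values at the origin are real. So its sign at the origin is the same for all small $\epsilon$. This determines the next branch and whether the next operation is legal. Sums, products and legal quotients of algebraic elements of $\mathcal A$ are algebraic elements of $\mathcal A$. The square root of 0 is 0. For $h\sim\gamma\mu_\alpha$ with $\gamma>0$ we take the square root $\sqrt\gamma\,\mu_{\alpha/2}\sqrt{h/(\gamma\mu_\alpha)}$, with the principal branch. This proves the claim. The path may end in FAILURE.

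Let $\mathcal H$ be the set of the nonzero elements of $\mathcal A$ obtained in this way from the input entries and the results of the operations. It has at most $T+n^2$ elements. Write $\alpha(h)$ for the exponent vector of the leading monomial of $h\in\mathcal H$, and define
$$\mathcal K=\{k\in\{1,\dots,m\}:~\alpha_k(h)\ne0~{\rm for~some}~h\in\mathcal H\}.$$

\subsection{The Signs That a Path Can See, and Their Cost}

\begin{theorem}\label{thblind} ({\em Unnoticed Sign Changes}.)
Let $k\in\{1,\dots,m\}\setminus\mathcal K$. Then for all small $\epsilon$ the tree takes the same path on $H_k(y_0,\epsilon)$ as on $H_0(y_0,\epsilon)$. Every quantity on the path either vanishes for both inputs or has two values whose ratio tends to 1 as $\epsilon\rightarrow0$.
\end{theorem}

\begin{proof}
For $h\in\mathcal H$, the monomial $\mu_{\alpha(h)}$ has the same value at $(0,\pi\sqrt{-1}\,{\bf e}_k)$ as at the origin. So the ratio of the values of $h$ at these two points tends to 1. We verify by induction that the values at the former point are the ones that the tree computes from $H_k$. This is clear for the inputs and is preserved by the four arithmetic operations. Such values are real and, by the ratio property, have the same signs as at the origin. Hence the tests have the same outcomes and the same operations are legal. For a nonzero square root, the value in question is one of the two square roots of a positive number, and the ratio property shows that it is the positive one.
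\end{proof}

\begin{theorem}\label{thcost} ({\em The Cost of the Visible Signs}.)
$|\mathcal K|^{\omega}=O(T+n^2)$, with an absolute implied constant.
\end{theorem}

\begin{proof}
Choose real numbers $\gamma_h$, $h\in\mathcal H$, outside finitely many hyperplanes, so that $\beta_k=\sum_h\gamma_h\alpha_k(h)\ne0$ for all $k\in\mathcal K$. Let $a_k^0$, $B^0$, $c_k^0$ be the components of $y_0$. Introduce a vector $x$ of new complex variables, the entries of $\dot a_k$, $\dot B$, $\dot c_k$, all of modulus less than $1/(2m)$. Substitute
$$a_k=a_k^0+\epsilon^{\nu_k-2}\dot a_k,\quad B=B^0+\epsilon\dot B,\quad c_k=c_k^0+\epsilon\dot c_k,\quad
\zeta_k=\log(1+\dot a_k^T\dot B\dot c_k).$$
Since $\nu_k\ge3$, this maps $x$ holomorphically to a point $(\eta,\zeta)\in\mathcal D$, and it maps $x=0$ to the origin.

Fix a small $\epsilon$ and treat it as a constant. The cubic terms cancel in
$$t_k=\epsilon^{\nu_k}(1+\dot a_k^T\dot B\dot c_k)-a_k^TBc_k.$$
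What remains is an affine function of $x$ plus a linear combination of
$$((a_k^0)^T\dot B)\dot c_k,\qquad \dot a_k^T(B^0\dot c_k),\qquad \dot a_k^T(\dot Bc_k^0).$$
Each of these three forms is a sum of $m$ products of two linear forms. So $3m^2$ products give $t_1,\dots,t_m$, and $m^2$ further products give $\tau^TY^{-1}$. All other operations in (\ref{eqH}), (\ref{eqlin}) and (\ref{eqac}) are affine. Thus a program of length $O(n^2)$ at $x=0$ computes the input matrix. Append the operations of the path, replacing the quantities that vanish identically by the constant 0, and then append $|\mathcal H|$ logarithms. We obtain a program of length $O(T+n^2)$ that computes
$$\Psi_\epsilon(x)=\sum_{h\in\mathcal H}\gamma_h\log\frac{h(x)}{h(0)},$$
where the logarithms vanish at $x=0$. By Theorem \ref{thcomp}, $\rho([\Psi_\epsilon]_3)=O(T+n^2)$, independently of $\epsilon$.

Now let $\epsilon\rightarrow0$. By the definition of the leading monomials,
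$$\Psi_\epsilon(x)\longrightarrow\sum_{k\in\mathcal K}\beta_k\log(1+\dot a_k^T\dot B\dot c_k)$$
uniformly on the polydisc of $x$. By Cauchy's formula the cubic parts converge to $\sum_{k\in\mathcal K}\beta_k\dot a_k^T\dot B\dot c_k$. After scaling the vectors $\dot a_k$ and setting some variables to 0, this form becomes the trace of a product of three $|\mathcal K|\times|\mathcal K|$ matrices of independent variables. Apply Theorem \ref{thrho}.
\end{proof}

\begin{proof}[Proof of the lower bound of Theorem \ref{thmain}]
By Theorem \ref{thcost}, it is enough to find a value of $\xi$ and a generic point $y_0$ for which $|\mathcal K|\ge(m-4)/3$. Draw $\xi$, a uniform point $y\in\mathcal Y$ and a uniform index $k\in\{1,\dots,m\}$ independently. Let $\epsilon$ run through $1/2,1/3,\dots$. Recall that if all but finitely many events of a sequence have probability at least $p$, then infinitely many of them occur with a probability at least $p$.

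In cases (a) and (b), for every small $\epsilon$ the algorithm is correct on both $H_0(y,\epsilon)$ and $H_k(y,\epsilon)$ with a probability at least $1/3$. By averaging, we can fix $\xi$ and then a generic point $y=y_0$ so that, for at least $m/3$ indices $k$, both answers are correct for infinitely many $\epsilon$. The two correct answers differ, and so all these indices lie in $\mathcal K$ by Theorem \ref{thblind}.

In case (c) we similarly fix $\xi$ and $y_0$ so that, for at least $2m/3$ indices $k$, the output on $H_k(y_0,\epsilon)$ is correct for infinitely many $\epsilon$. The matrix $H_0$ is not an admissible input now, but its path is still defined. Consider those of the above indices that lie outside $\mathcal K$. By Theorems \ref{thmon} and \ref{thblind}, their outputs have a common limit as $\epsilon\rightarrow0$. This limit must be within $1/2$ of $\lambda_{2k}=2\cos(k\pi/(m+1))$ for each of them. For $0\le\phi<\psi\le\pi$ we have
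$$2\cos\phi-2\cos\psi=4\sin\frac{\psi+\phi}{2}\sin\frac{\psi-\phi}{2}\ge4\sin^2\frac{\psi-\phi}{2},$$
which exceeds 1 if $\psi-\phi>\pi/3$. So there are at most $(m+1)/3+1$ such indices, and $|\mathcal K|\ge(m-4)/3$.
\end{proof}

\begin{remark}\label{rechar} ({\rm The Characteristic Polynomial and Hurwitz Stability.})
The characteristic polynomial solves problem (a) in $O(n^2)$ further flops, and so bound (\ref{eqmain}) holds for computing it. (For odd $n$, append a zero row and column.) The bound also holds for deciding whether all eigenvalues of a complex Hessenberg matrix, given by its real and imaginary parts, have negative real parts. Indeed, for the inputs of case (b), Theorem \ref{thsplit} shows that $\sqrt{-1}\,H^--\theta^2I$ has this property if and only if all eigenvalues of $H^-$ are real. The proof of case (b) applies to this family unchanged, with $-I$ as the appended block for the other sizes.
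\end{remark}

\subsection{Boolean Complexity for Well Conditioned Inputs}\label{sbool}

The same family of matrices encodes the triangles of a graph. Isolated vertices can be added to any graph to meet the following assumption on $m$.

\begin{algorithm}\label{algtri} {\rm From triangles to real eigenvalues.}

\item{\textsc{Input:}} the adjacency matrix $\Gamma$ of a simple graph with $m$ vertices, where $m+1$ is a power of 2.

\item{\textsc{Output:}} a real Hessenberg matrix of size $n=4m+2$.

\item{\textsc{Computations:}}
\begin{enumerate}
\item Let $a_k=c_k$ be the $k$th column of $\Gamma$ and let $t_k=1$, for all $k$. Set $B=-\Gamma$ and $\kappa=K=n^3$. Let $\theta$ be the largest integer power of 2 not exceeding $K^{-\nu}$.
\item Approximate $A$ and $C$ from (\ref{eqac}) by fast sine transforms. Then use (\ref{eqH}) and (\ref{eqlin}) to compute a Hessenberg matrix $\tilde H$ of binary fractions such that $||\tilde H-H||\le\theta^2$.
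\item Divide $\tilde H$ by the least power of 2 exceeding its Frobenius norm and output the result.
\end{enumerate}
\end{algorithm}

\begin{theorem}\label{thtri} ({\em Reduction of Triangle Detection}.)
Algorithm \ref{algtri} uses $\tilde O(n^2)$ bit operations. Its output has norm at most 1 and entries of $O(\log(n))$ bits. For an absolute constant $c$, the eigenvalues of the output are simple and at least $n^{-c}$ apart, and it has an eigenvector matrix with condition number at most $n^c$. The number of its real eigenvalues is twice the number of vertices that lie in a triangle.

Consequently, if $\tilde O(n^{\beta})$ bit operations, $\beta\ge2$, suffice to decide whether a Hessenberg matrix satisfying these bounds has a real eigenvalue, then $\tilde O(m^\beta)$ bit operations suffice to detect a triangle in a graph with $m$ vertices.
\end{theorem}

\begin{proof}
We have $f_k=1-(\Gamma^3)_{kk}$, and $(\Gamma^3)_{kk}$ is twice the number of triangles at the vertex $k$. So $|f_k|\ge1$, and $f_k<0$ if and only if this vertex lies in a triangle. Furthermore $||B||\le m$, and (\ref{eqac}) gives $||A||,||C||\le2m+1$. Hence Theorem \ref{thsplit} applies to $\tilde H$. Since $1/\theta$ and the divisor at Stage 3 are $n^{O(1)}$, it yields all claims about the spectrum. Stage 2 consists of $O(m)$ fast sine transforms and $O(n^2)$ other operations. All quantities, as well as the reciprocals of the divisors $\sigma_j$, are bounded by $n^{O(1)}$, and the required absolute accuracy is $n^{-O(1)}$. Therefore a precision of $O(\log(n))$ bits is enough.
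\end{proof}

\begin{remark} ({\rm Approximation of All Eigenvalues.})
The nonreal eigenvalues of the output lie at least $n^{-c}/2$ from the real axis, because they are separated from their conjugates. So the real ones can be recognized from approximations to all eigenvalues within $n^{-c}/10$. The last claim of Theorem \ref{thtri} therefore extends to the computation of such approximations, which is the task of the iterative stage of the QR algorithm.
\end{remark}

\section{Decreasing the Subdiagonal Rank of a Matrix}\label{s5}

In this section we fix an integer $q\ge2$, and the implied constants may depend on it.

\begin{theorem}\label{thrank} ({\em Arithmetic Complexity of Rank Reduction}.)
Suppose that for every size up to $n$ an algorithm of Definition \ref{defmodel} uses at most $T$ flops to solve the following problem. Given a real matrix of lower bandwidth $q$, output a real or complex matrix that has the same size, the same characteristic polynomial, and subdiagonal rank at most $q-1$. Then $T+n^2\ge c_qn^\omega$ for a constant $c_q>0$. Conversely, $n^{\omega+o(1)}$ flops suffice to compute a Hessenberg matrix similar to the input.
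\end{theorem}

The converse holds because the algorithm of \cite{K85} transforms any matrix to a block upper triangular matrix with companion diagonal blocks, and this is a Hessenberg matrix.

For the lower bound we use the cubic form
$$\Delta_{m,w}=\tr(aEc),\qquad D(m,w)=\rho(\Delta_{m,w}),$$
where $a$ is a $w\times m$ matrix, $E$ is an upper triangular $m\times m$ matrix, and $c$ is an $m\times w$ matrix, all filled with independent variables. Restricting $E$ to its upper right quarter, or cutting it into $w\times w$ blocks, we deduce from Theorem \ref{thrho} that
\begin{equation}\label{eqD}
D(w,w)\ge\lfloor w/2\rfloor^\omega,\qquad D(m,w)\le6\lceil m/w\rceil^2w^\omega.
\end{equation}
Fix distinct nonzero real numbers $z_1,\dots,z_w$ and write
$$\Phi(M)=\sum_{k=1}^w\log\det(z_kI-M).$$
The choice of the branches does not affect the cubic part of this function.

\subsection{What a Matrix of Lower Bandwidth $q$ Can Encode}

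Let $Z$ be the $n\times n$ matrix with ones on its first subdiagonal and zeros elsewhere.

\begin{theorem}\label{thin} ({\em The Input Side}.)
Let $n=m+2qw+2q$, and let $U$ be an upper triangular $n\times n$ matrix of variables. The cubic part $F$ of $\Phi(Z^q+U)$ at $U=0$ satisfies
$$D(m,qw)\le\rho(F)+O(wn).$$
\end{theorem}

\begin{proof}
Fix $z=z_k$ and write $R=(zI-Z^q)^{-1}=\sum_{l\ge0}z^{-l-1}Z^{ql}$. For an index $i=ql+j$ with $1\le j\le q$, let $z^{-l-1}{\bf e}_j^T$ be the $i$th row of an $n\times q$ matrix $u$, and let $z^l{\bf e}_j$ be the $i$th column of a $q\times n$ matrix $v$. Then
$$R=uv-V,\qquad V=\sum_{l\ge1}z^{l-1}(Z^T)^{ql}.$$
The cubic part of $\log\det(zI-Z^q-U)$ is $-\frac13\tr((RU)^3)$. Since $VU$ is strictly upper triangular, this part equals
\begin{equation}\label{eqcub}
-\tr\big((vUV)\,U\,(VUu)\big)+\tr\big((vUu)(vUV)(Uu)\big)-\tfrac13\tr\big((vUu)^3\big).
\end{equation}
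The last two terms are sums of $O(n)$ products of three linear forms. So it is enough to obtain $\Delta_{m,qw}$ by a linear substitution from the sum over $k$ of the first traces in (\ref{eqcub}).

Split the indices into three consecutive groups of sizes $qw$, $m+2q$ and $qw$, and partition all matrices accordingly. Set all blocks of $U$ to 0 except for $U_{12}$, $U_{23}$ and $U_{22}=\diag(0_q,E,0_q)$, where $0_q$ is the $q\times q$ zero matrix. Then $vUV$ vanishes in the first group of columns and $VUu$ vanishes in the last group of rows. Hence the first trace in (\ref{eqcub}) becomes
$$\tr(\hat a_kV_{22}\,U_{22}\,V_{22}\hat c_k),\qquad
\hat a_k=v_1U_{12}+v_2U_{22},\qquad \hat c_k=U_{22}u_2+U_{23}u_3,$$
where $u$, $v$ and $V$ are taken at $z=z_k$.

Stack the $w$ blocks $v_1$ on top of one another, and place the $w$ blocks $u_3$ side by side. Up to permutations and nonsingular diagonal scaling, each of these two $qw\times qw$ matrices is a direct sum of $q$ Vandermonde matrices with distinct nodes, and so it is nonsingular. Therefore the entries of $E$ and of all the matrices $\hat a_k$ and $\hat c_k$ are independent linear forms.

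The block $V_{22}$ is the product of the $q$th power of the upper shift matrix and a unit upper triangular matrix that commutes with it. So $\hat a_kV_{22}$ is subject only to having its first $q$ columns zero, and $V_{22}\hat c_k$ is subject only to having its last $q$ rows zero. Their middle $m$ columns and rows, respectively, thus consist of independent linear forms. Summing over $k$ we obtain $\Delta_{m,qw}$.
\end{proof}

\subsection{What a Matrix of Smaller Subdiagonal Rank Can Encode}

\begin{theorem}\label{thout} ({\em The Output Side}.)
Write $p=q-1$. Suppose that a program of length $L$ at $x_0$ computes an $n\times n$ matrix $M(x)$, that each of its subdiagonal blocks has a constant rank, at most $p$, near $x_0$, and that no $z_k$ is an eigenvalue of $M(x_0)$. Then
$$\rho([\Phi\circ M]_3)\le D(n,pw)+O(L+n^2+wn).$$
\end{theorem}

\begin{proof}
We first approximate $M$ by the sum of a triangular matrix and a matrix of rank at most $p$, using quasiseparable generators (cf.\ \cite{EGH}). Let $M_i$ be the subdiagonal block formed by the rows $i+1,\dots,n$. Choose columns of $M_i$ that form a basis of its range near $x_0$, and pad them with zero columns to an $(n-i)\times p$ matrix $O_i$. The last column of $M_i$ equals $O_i\beta_i$ for a vector $\beta_i$. For $1<i<n$, the matrix $O_{i-1}$ without its first row equals $O_i\alpha_i$ for a $p\times p$ matrix $\alpha_i$. Cramer's rule gives each $\alpha_i$ and $\beta_i$ in $O(1)$ steps, with divisors that are nonzero at $x_0$. If $\pi_i$ denotes the first row of $O_{i-1}$, then the entry $(i,j)$ of $M$ equals
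$$\pi_i\alpha_{i-1}\cdots\alpha_{j+1}\beta_j\qquad{\rm for}~i>j.$$

Define $M_\epsilon$ by replacing every $\alpha_l$ with $\alpha_l+\epsilon I$ in this formula and by keeping the entries with $i\le j$. Then $M_\epsilon\rightarrow M$ uniformly near $x_0$ as $\epsilon\rightarrow0$. For small $\epsilon\ne0$, the matrices $\Pi_1=I$ and $\Pi_j=(\alpha_j+\epsilon I)\Pi_{j-1}$ are nonsingular at $x_0$. Let the $n\times p$ matrix $u$ have the rows $\pi_i\Pi_{i-1}$, with the first row zero. Let the $p\times n$ matrix $v$ have the columns $\Pi_j^{-1}\beta_j$, with the last column zero. Then $M_\epsilon=U+uv$ for an upper triangular matrix $U$, and a program of length $L+O(n^2)$ computes $(U,u,v)$. Let $(U_0,u_0,v_0)$ be the value of this triple at $x_0$.

By part (ii) of Theorem \ref{thrho}, it is enough to prove the bound for $M_\epsilon$. For the same reason we may move the points $z_k$ slightly and assume that all matrices $z_kI-U_0$ are nonsingular. By Theorem \ref{thcomp}, it remains to regard $U$, $u$ and $v$ as independent variables and to show that the cubic part of $\Phi(U+uv)$ at $(U_0,u_0,v_0)$ has $\rho\le D(n,pw)+O(wn)$.

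For $z=z_k$ we have
$$\det(zI-U-uv)=\det(zI-U)\det(I_p-\Theta),\qquad\Theta=v(zI-U)^{-1}u.$$
The matrix $U$ is triangular, and so the cubic part of $\log\det(zI-U)$ is a sum of $n$ cubes. Let $E$, $\dot u$, $\dot v$ be the increments of $U$, $u$, $v$, and write
$$R=(zI-U_0)^{-1},\qquad a=(\dot v+v_0RE)R,\qquad c=R(\dot u+ERu_0).$$
The entries of $a$ and $c$ are linear forms. The expansion $(zI-U)^{-1}=R+RER+\cdots$ gives $[\Theta]_2=aR^{-1}c$ and $[\Theta]_3=aEc$. With $\Gamma=(I_p-[\Theta]_0)^{-1}$, the cubic part of $\log\det(I_p-\Theta)$ equals
$$-\tr(\Gamma aEc)-\tr(\Gamma[\Theta]_1\Gamma aR^{-1}c)-\tfrac13\tr\big((\Gamma[\Theta]_1)^3\big).$$
The last two terms are sums of $O(n)$ products of three linear forms. The upper triangular matrix $E$ is the same for all $k$. So the sum of the first terms over $k$ arises from $\Delta_{n,pw}$ by a linear substitution, in which we stack the matrices $-\Gamma a$ and place the matrices $c$ side by side.
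\end{proof}

\subsection{Recursive Compression of a Matrix Product}

\begin{proof}[Proof of the lower bound of Theorem \ref{thrank}]
We first show that
\begin{equation}\label{eqrec}
D(m,qw)\le D(n',(q-1)w)+O(T+n^2)\quad{\rm if}~n'=m+2qw+2q\le n.
\end{equation}
Run the algorithm on the matrices $Z^q+U$ of size $n'$, where the real upper triangular matrix $U$ ranges over a ball around 0. Take the ball so small that no $z_k$ is an eigenvalue of any of these matrices. By Fubini's theorem, for some value of $\xi$ the output is correct on a subset of the ball of positive measure. Partition this subset according to the path, the signs of all quantities on it, and the ranks of the subdiagonal blocks of the output. There are finitely many parts, and they are semialgebraic. So one of them has an interior point $U_0$.

Near $U_0$, every quantity on the path either vanishes identically or has no zeros. Hence a program of length $O(T)$ at $U_0$ computes the output $M(U)$, and Theorem \ref{thout} applies. The matrices $M(U)$ and $Z^q+U$ have the same characteristic polynomial. Therefore the cubic part of $\Phi(Z^q+U)$ at $U_0$ has
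$$\rho\le D(n',(q-1)w)+O(T+n^2).$$
Shrink the ball, so that $U_0\rightarrow0$. By part (ii) of Theorem \ref{thrho} the same bound holds for the cubic part at 0, and now Theorem \ref{thin} implies (\ref{eqrec}).

If $\omega=2$, then there is nothing to prove. Otherwise fix a positive integer $t$, depending only on $q$ and $\omega$, such that
$$6(4q+2)^2(1-1/q)^{t(\omega-2)}\le1/54.$$
We may assume that $n$ is so large that $l=\lfloor n/((4q+1)q^t)\rfloor\ge1$. Write
$$w_j=q^{t-j}(q-1)^jl,\qquad m_0=w_0,\qquad m_{j+1}=m_j+2w_j+2q.$$
For $j<t$ the integer $w_j$ is a multiple of $q$, and so $m_{j+1}\le m_j+4w_j$. Since $\sum_jw_j\le qw_0$, we obtain $m_t\le(4q+1)w_0\le n$. Apply (\ref{eqrec}) with $m=m_j$ and $qw=w_j$, for $j=0,\dots,t-1$, to deduce that
$$D(w_0,w_0)\le D(m_t,w_t)+O(T+n^2).$$
By (\ref{eqD}), the left-hand side is at least $(w_0/3)^\omega\ge w_0^\omega/27$, whereas
$$D(m_t,w_t)\le6(4q+2)^2(w_t/w_0)^{\omega-2}w_0^\omega\le w_0^\omega/54.$$
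Thus $w_0^\omega=O(T+n^2)$. Since $w_0\ge n/(8q+2)$, the theorem follows.
\end{proof}

\begin{remark} ({\rm Pan's Problem.})
A matrix of lower bandwidth 2 has subdiagonal rank at most 2. So Theorem \ref{thrank} for $q=2$ applies to every solution of the problem of \cite[Section 5]{P14} in our model, whether or not the similarity is orthogonal. Representing the lower triangular parts by quasiseparable generators changes the cost only by $O(n^2)$. A solution in $n^{2+o(1)}$ flops therefore exists if and only if $\omega=2$.
\end{remark}

\end{document}
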